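\documentclass[final,leqno]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bff}{{\bf f}}
\newcommand{\be}{{\bf e}}
\newcommand{\bn}{{\bf n}}
\newcommand{\br}{{\bf r}}
\newcommand{\bz}{{\bf z}}
\newcommand{\Sc}{{\rm Sc}}
\newcommand{\diam}{{\rm diam}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ex}{\mathbb{E}}
\newenvironment{pf}{\par\indent{\it Proof:~}}{\qquad$\Box$\par\medskip}

\title{A contrast-independent multilevel algorithm for three-dimensional Stokes equations with locally quasi-monotone viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized multilevel algorithm is given for mixed finite element systems of the three-dimensional Stokes equations with variable viscosity, in the symmetric gradient form. It also applies to almost incompressible elasticity with variable Lam\'e parameters. We assume that the mesh is quasi-uniform, that a weighted weak inf-sup condition holds, and that the viscosity is quasi-monotone at the scale of the mesh. There is no restriction on the contrast or on the global shape of the domain $\Omega$. For $N$ elements of size $h$, the algorithm reduces the energy error by a factor $\epsilon$ in $N^{1+o(1)}(\diam\,\Omega/h)^{1/2}\log(2/\epsilon)$ exact arithmetic operations, with probability at least $1-1/N$. When $\diam\,\Omega/h=O(N^{1/3})$ the exponent of $N$ is $7/6+o(1)$, whereas nested dissection on a cube already stores of order $N^{4/3}$ numbers. Only scalar graph Laplacians are factored. The main new estimate allows the divergence constraint to be sampled along a sparse family of thin tubes, uniformly in the viscosity.
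\end{abstract}

{\bf Keywords} domain decomposition, incompressible Stokes, variable viscosity, multilevel preconditioner, graph Laplacian

{\bf AMS} 65F08, 65F10, 65N30, 65N55

\section{Introduction}

Stokes problems in which the viscosity varies over many orders of magnitude arise in mantle convection and in multiphase flow. The same equations describe incompressible elastic composites. For a scalar elliptic equation on a shape-regular mesh, the contrast is no obstacle to fast solution. The stiffness matrix is spectrally equivalent to a graph Laplacian \cite{BHV}, and Laplacian systems can be solved in nearly linear time \cite{KS,ST}. It is natural to ask how much of a Stokes solver can be built from such scalar problems.

For constant viscosity, Tu and Li \cite{TL}, continuing \cite{LT}, showed that a FETI-DP algorithm with continuous pressures needs only the coarse space of a scalar elliptic problem, and only scalar discrete harmonic extensions in its preconditioner. The flux constraints of \cite{LW} are not required. The approach was carried over to almost incompressible elasticity in \cite{WZSP}. The bound in \cite{TL} depends on the global inf-sup constant. With variable viscosity, the weighted version of this constant degenerates when soft material is enclosed by stiff material, and the weighted Korn constant degenerates when stiff material is enclosed by soft material. The preconditioners of \cite{RSG,SSW} perform well at high contrast, but the constants in their spectral bounds depend on the viscosity. The dependence on the geometry, for constant viscosity, is studied in \cite{XXG}.

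The best operation counts known to us that are uniform in both viscosity and geometry come from nested dissection \cite{LRT,MT}. It takes $O(N^2)$ operations on a mesh of $N$ elements. With fast matrix multiplication the exponent becomes two thirds of the matrix multiplication exponent, so it is at least $4/3$. Combinatorial preconditioners improve on nested dissection for certain trusses with stiffness bounded above and below, in two dimensions \cite{DS} and on unions of convex pieces in three dimensions \cite{KPSZ}. These results have no incompressibility constraint. General truss systems are as hard as general linear systems \cite{KZ}.

In this paper, we solve the three-dimensional variable-viscosity Stokes system, in the symmetric gradient form, to relative accuracy $\epsilon$ in
\[
N\,(\diam\,\Omega/h)^{1/2}\,(\log N)^{C\log\log N}\,\log(2/\epsilon)
\]
operations, setup included; see Theorem \ref{thm:cost}. For a fixed domain, or a porous domain that fills a fixed fraction of a cube, this is $N^{7/6+o(1)}\log(2/\epsilon)$. The mesh is quasi-uniform, and two further assumptions are made. The first is a weighted weak inf-sup condition, which we verify by local arguments for several standard elements. The second says that stiff regions do not touch each other, or the no-slip boundary, only at a vertex or along an edge. The bound involves neither the contrast nor the global inf-sup and Korn constants. The algorithm is randomized, and the count refers to sequential exact arithmetic. The constants have not been optimized, and no numerical experiments are reported.

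As in \cite{TL}, most unknowns are eliminated by scalar discrete harmonic extensions. Two couplings stand in the way of this, namely the rigid rotations and the divergence constraint. The first is confined to the boundaries of boxes of side $sh$, at the price of about $s$ iterations. The second is confined to thin tubes at distance about $th$ from each other, at the price of about $t$ iterations. The tubes contain only a fraction $t^{-2}$ of the elements, and this is what brings the exponent below $4/3$. A single family of tubes does not give a good enough bound, but the average of the inverses for $O(\log^2N)$ randomly shifted families does.

Several ingredients are known. Independent rotation fields are classical; see, e.g., \cite{HB}. Sparse approximations of scalar Schur complements are taken from \cite{DKPRS,KS}. Recursive Chebyshev acceleration goes back to \cite{AV} and is used in \cite{ST}. Random preconditioners that are good only in expectation appear in \cite{CKPPR}.

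Section \ref{sec:fem} describes the discretization and the two assumptions. In Section \ref{sec:spd}, the problem is reduced to preconditioning one positive definite matrix. The boxes and tubes are introduced in Section \ref{sec:dd}, and some algebraic results are collected in Section \ref{sec:prelim}. The preconditioner is defined in Section \ref{sec:prec}. Its condition number bounds and the operation count are proved in Section \ref{sec:bounds}.

\section{Finite element discretization}
\label{sec:fem}

We are given a conforming mesh of $N\ge16$ closed tetrahedra or parallelepipeds. Each element has diameter at most $h$ and contains a ball of radius $c_0h$. The interior $\Omega$ of their union is connected, and $\partial\Omega_D$ is a nonempty union of closed boundary faces. The coefficients $\nu>0$ and $\gamma\ge0$ have constant values $\nu_T$ and $\gamma_T$ on each element $T$. The problem is
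\begin{equation}
\label{eq:stokes}
\left\{
\begin{array}{rcll}
-\nabla\cdot(2\nu\,\varepsilon(\bu))+\nabla p&=&\bff, &\mbox{in }\Omega,\\
-\nabla\cdot\bu-\gamma p&=&0, &\mbox{in }\Omega,\\
\bu&=&{\bf 0}, &\mbox{on }\partial\Omega_D,
\end{array}\right.
\end{equation}
with zero traction on the rest of the boundary. Here $(\nabla\bu)_{ij}=\partial_ju_i$, and $\varepsilon(\bu)$ is the symmetric part of $\nabla\bu$. Incompressible flow corresponds to $\gamma=0$, and elasticity with Lam\'e parameters $\nu$ and $\lambda>0$ to $\gamma=1/\lambda$. From now on lengths are scaled so that $h=1$, and we put
\[
n=\max\{\diam\,\Omega,\,16\}\le N .
\]

Let $W$ be a space of continuous scalar Lagrange elements of fixed degree that vanish on $\partial\Omega_D$. The velocity space is ${\bf W}=W^3$. The pressure space $Q$ consists of continuous or discontinuous piecewise polynomials of fixed degree, with a nodal basis. If $\gamma=0$ and $\partial\Omega_D=\partial\Omega$, one nodal value of the pressure is set to zero. Finite element functions are identified with their vectors of nodal values. The linear system, with a general right-hand side, is
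\begin{equation}
\label{eq:system}
{\cal K}\begin{bmatrix}\bu\\p\end{bmatrix}
=\begin{bmatrix}A&B^T\\B&-Z\end{bmatrix}\begin{bmatrix}\bu\\p\end{bmatrix}
=\begin{bmatrix}\bff\\g\end{bmatrix},
\end{equation}
where $A$, $B$, and $Z$ represent the forms
\[
a(\bu,\bv)=\int_\Omega2\nu\,\varepsilon(\bu):\varepsilon(\bv),\qquad
b(\bu,q)=-\int_\Omega q\,\nabla\cdot\bu,\qquad \int_\Omega\gamma pq .
\]
The matrix $A$ is positive definite. With $S=BA^{-1}B^T$, errors are measured in the energy norm
\[
\|(\bu,p)\|_*^2=\|\bu\|_A^2+\|p\|_{S+Z}^2 .
\]

We write $\|\cdot\|_T$ and $\|\cdot\|_F$ for the $L^2$ norms on an element and on a face. Let $\nu_F$ be the largest viscosity of an element containing the face $F$. Let $[q]$ be the jump of $q$ on an interior face, and its trace on a boundary face. Define $L$ by
\begin{equation}
\label{eq:L}
\|q\|_L^2=\sum_T\nu_T^{-1}\|\nabla q\|_T^2+\sum_{F\not\subset\partial\Omega_D}\nu_F^{-1}\|[q]\|_F^2 .
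\end{equation}

\begin{assumption}
\label{as:infsup}
There is a constant $\beta_0>0$ such that $\beta_0^2L\le S$.
\end{assumption}

\begin{assumption}
\label{as:chain}
There are constants $k_0$ and $0<\theta\le1$ with the following property. Call $T=T_0,T_1,\ldots,T_k$ a chain from $T$ if $k\le k_0$, consecutive elements share a face, and $\nu_{T_i}\ge\theta\nu_T$ for all $i$. If $T'$ touches $T$ and $\nu_{T'}\ge\nu_T$, then some chain from $T$ ends at $T'$. If $T$ touches $\partial\Omega_D$, then some chain from $T$ ends at an element with a face in $\partial\Omega_D$.
\end{assumption}

Throughout, $c$ and $C$ are positive constants that depend only on $c_0$, the polynomial degrees, $\beta_0$, $k_0$, and $\theta$. For symmetric matrices or quadratic forms, $X\approx Y$ means $cY\le X\le CY$. The notation $\Ot$ hides a factor $C(\log N)^C$.

Assumption \ref{as:infsup} is a weighted form of the weak inf-sup condition used in \cite{Ver}. It only controls oscillations of the pressure on the scale of the mesh, and it follows from the usual bubble and macroelement arguments; cf.\ \cite{Ste}.

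\begin{lemma}
\label{lem:elements}
Assumption \ref{as:infsup} holds, with $\beta_0$ depending only on $c_0$ and $\theta$, in each of the following cases.
\begin{enumerate}
\item[(i)] The $Q_2$-$P_1$ element with discontinuous pressures on parallelepipeds, for any $\nu$.
\item[(ii)] The $Q_2$-$Q_1$ Taylor-Hood element, when $\Omega$ is a union of cubes (voxels) of a uniform grid, each voxel is divided into eight equal cubic elements, and $\nu$ has an arbitrary constant value on each voxel.
\item[(iii)] The $P_2$-$P_1$ Taylor-Hood element, when $\partial\Omega_D=\partial\Omega$ and each element $T$ has a vertex inside $\Omega$ around which $\nu\le\nu_T/\theta$.
\end{enumerate}
\end{lemma}

\begin{pf}
Suppose that each element lies in the support of at most $C$ of the nonzero velocities $\bv_1,\bv_2,\ldots$. Testing with $\sum_i\bv_i\,b(\bv_i,q)/a(\bv_i,\bv_i)$ gives
\[
\sum_i\frac{b(\bv_i,q)^2}{a(\bv_i,\bv_i)}\le C\|q\|_S^2 .
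\]
It is therefore enough to control each term of \eqref{eq:L} by local velocities.

We begin with the element terms. In case (i), take the element bubble times $\nabla q|_T$. In case (iii), take the quadratic edge bubble times the tangent, for the three edges of $T$ at the given vertex. The derivative of $q$ along an edge is the same constant on all elements around that edge, so these velocities control $\nu_T^{-1}\|\nabla q\|_T^2$.

In case (ii), suppose that $b(\bv,q)=0$ for all $\bv$ that vanish outside the interior of one voxel. Take $\bv=\phi(x_1)\psi_2(x_2)\psi_3(x_3)\be_1$. Here $\phi$ is the bubble of one of the two intervals, and $\psi_2,\psi_3$ are basis functions of interior quadratic nodes. On the support of $\bv$, the function $\partial_1q$ is independent of $x_1$, continuous, and piecewise bilinear. By Simpson's rule, $b(\bv,q)$ is a positive multiple of its value at the corresponding node. Thus $\partial_1q$ vanishes at nine nodes, and hence identically. The other directions are the same, so $q$ is constant on the voxel. Equivalence of norms on the reference voxel gives the required bound.

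Face terms occur only in cases (i) and (ii). Let $\bv$ be the basis function at the center of $F$ times the normal. Then $a(\bv,\bv)\le C\nu_F$, and integration by parts gives $\|[q]\|_F\le C|b(\bv,q)|+C\sum_{T\supset F}\|\nabla q\|_T$. Since $\nu_F\ge\nu_T$, the last terms are already controlled.
\end{pf}

Assumption \ref{as:chain} is a form of the quasi-monotonicity of \cite{DSW}, imposed on neighboring elements only. For example, let $\Omega$ in case (ii) be a rectangular box with $\partial\Omega_D=\partial\Omega$. The assumption holds if the viscosities of touching voxels have a bounded ratio, which allows a global contrast exponential in $n$. It also holds, with $\theta=1$ and jumps of any size, if at every vertex and for every $\nu_0$ the adjacent voxels with $\nu\ge\nu_0$ are connected through faces.

\section{A reduced symmetric positive definite problem}
\label{sec:spd}

We call a symmetric matrix $H$ a {\em graph matrix} if
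\[
\langle z,Hz\rangle=\sum_{k<l}c_{kl}(z_k-z_l)^2+\sum_kc_kz_k^2,\qquad c_{kl},\,c_k\ge0 .
\]
It is the Laplacian of a weighted graph with one extra vertex, the ground, where $z$ is zero.

There is a positive definite graph matrix $\Lambda$, with $O(N)$ nonzero entries, such that
\begin{equation}
\label{eq:Lambda}
\Lambda\approx L+Z .
\end{equation}
To construct it, join the pressure nodes of each element $T$ to each other with weight $\nu_T^{-1}$, and to the ground with weight $\gamma_T$. For each interior face $F$, join one node of each adjacent element by an edge of weight $\nu_F^{-1}$. For each traction face $F$, join one node of its element to the ground with that weight. Then \eqref{eq:Lambda} follows from equivalence of norms on each element and from $\nu_F^{-1}\le\nu_T^{-1}$. Define
\[
\widehat A=A+B^T\Lambda^{-1}B,\qquad {\cal D}=\begin{bmatrix}\widehat A&\\&\Lambda\end{bmatrix}.
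\]
The next lemma is of a standard type; cf.\ \cite{HKLP}.

\begin{lemma}
\label{lem:outer}
All eigenvalues $\lambda$ of ${\cal D}^{-1}{\cal K}$ satisfy $c\le|\lambda|\le C$.
\end{lemma}

\begin{pf}
The upper bound follows from $A\le\widehat A$, $Z\le C\Lambda$, and $|\langle q,B\bu\rangle|\le\|\bu\|_{\widehat A}\|q\|_\Lambda$.

Given $p$, put $\bv=\widehat A^{-1}B^Tp$, $p_2=\Lambda^{-1}B\bv$, and $p_1=p-p_2$. Then $A\bv=B^Tp_1$, so $\|B^Tp\|_{\widehat A^{-1}}^2=\|p_1\|_S^2+\|p_2\|_\Lambda^2$. By Assumption \ref{as:infsup}, $\Lambda\le C(S+Z)$. Hence
\begin{equation}
\label{eq:pbound}
\|p\|_\Lambda\le C(\|p_1\|_S+\|p_1\|_Z)+\|p_2\|_\Lambda\le C\left(\|B^Tp\|_{\widehat A^{-1}}+\|p\|_Z\right).
\end{equation}
Now let $(\bff,g)={\cal K}(\bu,p)$, $r=\|(\bff,g)\|_{{\cal D}^{-1}}$, and $d=\|(\bu,p)\|_{\cal D}$. Then
\[
e^2:=\|\bu\|_A^2+\|p\|_Z^2=\langle\bff,\bu\rangle-\langle g,p\rangle\le rd .
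\]
The two equations give $\|B^Tp\|_{\widehat A^{-1}}\le r+e$ and $\|B\bu\|_{\Lambda^{-1}}\le r+Ce$. With \eqref{eq:pbound} we get $d\le C(r+\sqrt{rd})$, and so $d\le Cr$.
\end{pf}

Our task is thus to precondition $\widehat A$. For this we add the rotation as an unknown. Let $V$ be the space of pairs $(\bu,\omega)$, where $\bu\in{\bf W}$ and $\omega$ is a skew-symmetric matrix field with entries in $W$. There are six unknowns at each node outside $\partial\Omega_D$. For $s\ge1$ and positive element weights $w=(w_T)$, define
\begin{eqnarray}
E_{w,s}(\bu,\omega)&=&\sum_T\nu_Tw_T\left(\|\nabla\bu-\omega\|_T^2+s^2\|\nabla\omega\|_T^2\right),\label{eq:E}\\
K_{w,s}(\bu,\omega)&=&E_{w,s}(\bu,\omega)+\|B\bu\|_{\Lambda^{-1}}^2 .\label{eq:K}
\end{eqnarray}
The same symbols denote the matrices of these forms. Both increase with $w$ and $s$.

\begin{lemma}
\label{lem:rotation}
The matrices $K_{w,s}$ are positive definite, and
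\[
\min_\omega E_{1,1}(\bu,\omega)\approx\|\bu\|_A^2,\qquad \min_\omega K_{1,1}(\bu,\omega)\approx\|\bu\|_{\widehat A}^2 .
\]
\end{lemma}

\begin{pf}
We have $|\varepsilon(\bu)|\le|\nabla\bu-\omega|$. This gives the lower bounds and the definiteness.

For the upper bounds, let $e_T=\|\varepsilon(\bu)\|_T$, and let $\omega_T$ be the skew part of $\nabla\bu$ at the centroid $x_T$ of $T$. The identity $\partial_j\partial_ku_i=\partial_j\varepsilon_{ik}+\partial_k\varepsilon_{ij}-\partial_i\varepsilon_{jk}$ and an inverse inequality give $|\nabla\bu-\omega_T|\le Ce_T$ on $T$. Tangential derivatives of $\bu$ are continuous across a face, and a skew matrix is bounded by its action on a plane. Hence $|\omega_T-\omega_{T'}|\le C(e_T+e_{T'})$ if $T$ and $T'$ share a face. Likewise, $|\omega_T|\le Ce_T$ if $T$ has a face in $\partial\Omega_D$.

At a node $x\notin\partial\Omega_D$, set $\omega(x)=\omega_{T'}$, where $T'$ has the largest viscosity among the elements containing $x$. On $\partial\Omega_D$, set $\omega(x)=0$. For any node $x$ of any element $T$, summation along a chain of Assumption \ref{as:chain} gives
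\[
\nu_T|\omega(x)-\omega_T|^2\le C\sum_i\nu_{T_i}e_{T_i}^2 .
\]
Moreover, $\|\nabla\bu-\omega\|_T+\|\nabla\omega\|_T\le Ce_T+C\max_x|\omega(x)-\omega_T|$, where $x$ runs over the nodes of $T$. The chains have bounded length, so each element belongs to at most $C$ of them. Summing over $T$ gives $E_{1,1}(\bu,\omega)\le C\|\bu\|_A^2$.
\end{pf}

\section{A decomposition by boxes and tubes}
\label{sec:dd}

In this section we show that, for suitable $w$ and $s$, the matrix $K_{w,s}$ is equivalent to six scalar elliptic problems that are coupled only on a small set of elements. The estimates of Lemmas \ref{lem:box} and \ref{lem:tube} hold for every positive elementwise viscosity.

We first treat the rotations. For $1\le s<n$ and a shift $\sigma\in[0,s)^3$, the planes $x_i\in\sigma_i+s\mathbb Z$, $i=1,2,3$, divide space into half-open boxes. An element is {\em cut} if it meets one of the planes. Let $X(x)$ be the center of the box containing $x$. For $s=n$ we use a single subdomain: no element is cut, and $X(x)$ is one fixed point of $\Omega$. In both cases $|x-X(x)|\le s$ on $\overline\Omega$. Define the invertible map $G:(\bu,\omega)\mapsto(\widetilde\bu,\omega)$ of $V$, node by node, by
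\begin{equation}
\label{eq:G}
\widetilde\bu(x)=\bu(x)-\omega(x)\,(x-X(x)).
\end{equation}

\begin{lemma}
\label{lem:box}
If $T$ is not cut, then
\[
\|\nabla\bu-\omega\|_T^2+s^2\|\nabla\omega\|_T^2\approx\sum_{x,x'}\left(|\widetilde\bu(x)-\widetilde\bu(x')|^2+s^2|\omega(x)-\omega(x')|^2\right),
\]
where the sum is over the pairs of nodes of $T$.
\end{lemma}

\begin{pf}
The function $X$ is constant on $T$. Let $\omega_0$ be the value of $\omega$ at one node of $T$. Then $\widetilde\bu=\bu-\omega_0(x-X)-\br$ on $T$, where the polynomial $\br$ has the nodal values $(\omega(x)-\omega_0)(x-X)$. These are bounded by $Cs\|\nabla\omega\|_T$. Therefore
\[
\|\nabla\widetilde\bu-(\nabla\bu-\omega)\|_T\le\|\omega-\omega_0\|_T+\|\nabla\br\|_T\le Cs\|\nabla\omega\|_T .
\]
The left side in the lemma is thus equivalent to $\|\nabla\widetilde\bu\|_T^2+s^2\|\nabla\omega\|_T^2$, which is equivalent to the nodal sum.
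\end{pf}

We next treat the divergence. Let $t\ge1$. For $y\in[-t,t]^2$, put $\rho(y)=\max\{|y_1|,|y_2|,1\}$ and
\[
\chi(y)=\begin{cases}t^2,&|y|_\infty<1,\\0,&\mbox{otherwise},\end{cases}\qquad
\xi(y)=\frac12\left(1-\frac{t^2}{\rho(y)^2}\right)y,\qquad
\eta_\alpha(y)=\int_{-t}^{y_\alpha}\xi_\alpha\,dy_\alpha ,
\]
where $\alpha=1,2$ and the other coordinate is held fixed in the integral. The field $\xi$ vanishes on the boundary of the square. So does $\eta_\alpha$, because $\xi_\alpha$ is odd in $y_\alpha$. We extend all these functions with period $2t$. Then $\xi$ and $\eta_\alpha$ are continuous and piecewise smooth, and $\rho$ is Lipschitz with constant one. Since $y/\rho^2$ is divergence free where $1<|y|_\infty<t$, we have
\begin{equation}
\label{eq:xi}
\nabla\cdot\xi=1-\chi,\qquad\partial_\alpha\eta_\alpha=\xi_\alpha,\qquad
|\xi_\alpha|\le\frac{t^2}{\rho},\qquad|\eta_\alpha|\le\frac{t^3}{\rho}.
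\end{equation}
For the last bound, write $\eta_\alpha=-\int_{|y_\alpha|}^t\xi_\alpha\,dy_\alpha$ and note that $\rho$ does not decrease along this segment.

Given a shift $\tau\in\mathbb R^3$, let $y^{(i)}(x)\in\mathbb R^2$ be $x-\tau$ with its $i$th coordinate removed. The function $\chi(y^{(i)}(x))$ has mean value one and is supported on tubes parallel to $\be_i$. We define the sampled divergence form and an element weight by
\begin{equation}
\label{eq:btau}
b_\tau(\bu,q)=-\sum_{i=1}^3\int_\Omega\chi(y^{(i)})\,q\,\partial_iu_i,\qquad
\zeta_T=\sum_{i=1}^3\frac{t^4}{\rho(y^{(i)}(x_T))^2}.
\end{equation}
The matrix of $b_\tau$ is $B_\tau$. An element is {\em marked} if it is cut, or if $\rho(y^{(i)}(x_T))\le2$ for some $i$. Only marked elements contribute to $B_\tau$. Each contribution consists of integrals of polynomials over a bounded number of polyhedra, and costs $O(1)$ operations.

The following lemma is the main estimate of the paper.

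\begin{lemma}
\label{lem:tube}
For all $(\bu,\omega)\in V$ and $q\in Q$,
\[
|b(\bu,q)-b_\tau(\bu,q)|\le C\,E_{\zeta,t}(\bu,\omega)^{1/2}\,\|q\|_L .
\]
\end{lemma}

\begin{pf}
Fix $i$, and let $\alpha$ run over the other two coordinate directions. We regard $\chi$, $\xi_\alpha$, and $\eta_\alpha$ as functions of $x$ through $y^{(i)}(x)$; they do not depend on $x_i$. Define
\[
\bz=\sum_\alpha(u_i\,\xi_\alpha-\omega_{i\alpha}\,\eta_\alpha)\,\be_\alpha,\qquad
\br=(1-\chi)\,u_i\,\be_i-\nabla\times(\be_i\times\bz).
\]
The field $\bz$ is continuous, vanishes on $\partial\Omega_D$, and is smooth on each piece of a finite polyhedral refinement of the mesh. The normal component of a curl involves only tangential derivatives. Hence the normal component of $\nabla\times(\be_i\times\bz)$ is continuous across all interfaces and vanishes on $\partial\Omega_D$. The same holds for $(1-\chi)u_i\be_i$, because $\chi$ jumps only across planes parallel to $\be_i$. Also $\nabla\cdot\br=(1-\chi)\partial_iu_i$. The $i$th term of $b-b_\tau$ is therefore
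\begin{equation}
\label{eq:parts}
-\int_\Omega q\,\nabla\cdot\br=\sum_T\int_T\br\cdot\nabla q-\sum_{F\not\subset\partial\Omega_D}\int_F[q]\,\br\cdot\bn .
\end{equation}

We have $\nabla\times(\be_i\times\bz)=(\nabla\cdot\bz)\be_i-\partial_i\bz$. By \eqref{eq:xi}, the undifferentiated term $(1-\chi)u_i$ cancels in $\br$, and
\begin{eqnarray*}
r_i&=&-\sum_\alpha\left((\partial_\alpha u_i-\omega_{i\alpha})\,\xi_\alpha-\eta_\alpha\,\partial_\alpha\omega_{i\alpha}\right),\\
r_\alpha&=&(\partial_iu_i)\,\xi_\alpha-\eta_\alpha\,\partial_i\omega_{i\alpha}.
\end{eqnarray*}
Since $\omega_{ii}=0$, the derivative $\partial_iu_i$ is also an entry of $\nabla\bu-\omega$. On one element $\rho$ varies by at most a factor of two. The bounds in \eqref{eq:xi} and an inverse inequality now give
\[
\|\br\|_{L^\infty(T)}^2\le C\zeta_T\left(\|\nabla\bu-\omega\|_T^2+t^2\|\nabla\omega\|_T^2\right).
\]
Thus $\sum_T\nu_T\|\br\|_{L^\infty(T)}^2\le CE_{\zeta,t}(\bu,\omega)$. On each face in \eqref{eq:parts}, evaluate $\br\cdot\bn$ from the element whose viscosity is $\nu_F$. The Cauchy-Schwarz inequality and \eqref{eq:L} complete the proof.
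\end{pf}

The weight $\zeta_T$ is of order $t^4$ on the tubes, but it is much smaller on average.

\begin{lemma}
\label{lem:shift}
Let $1\le t\le s\le n$, with $s=t^2$ or $s=n$. The shifts can be chosen at random so that at most $30N/t^2$ elements are marked and, for every $T$,
\begin{equation}
\label{eq:zeta}
\zeta_T\ge t^2,\qquad\Ex\,\zeta_T\le Ct^2\log N .
\end{equation}
They are obtained from independent trials, each of which costs $O(N)$ operations and succeeds with probability at least $1/2$. If $t=n$, no element is marked and $\zeta_T\le12n^2$.
\end{lemma}

\begin{pf}
The first bound in \eqref{eq:zeta} holds because $\rho\le t$. Let $t<n$. Choose $\tau$ uniformly in $[0,2t)^3$ and, if $s<n$, choose $\sigma$ uniformly in $[0,s)^3$. Then
\[
\Ex\,\zeta_T=\frac3{4t^2}\left(4t^4+\int_1^t\frac{t^4}{\rho^2}\,8\rho\,d\rho\right)=3t^2(1+2\log t).
\]
A given element is cut with probability at most $3/t^2$. For each $i$, it satisfies $\rho(y^{(i)}(x_T))\le2$ with probability at most $4/t^2$. The expected number of marked elements is thus at most $15N/t^2$. We repeat the choice until the number is at most $30N/t^2$. This conditions on an event of probability at least $1/2$, which at most doubles $\Ex\,\zeta_T$.

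If $t=n$, enclose $\Omega$ in an axis-parallel cube of side $n$ and center $x_0$, and take $\tau=x_0+(n,n,n)$. Then $\rho\ge n/2>2$ on $\Omega$, for each $i$.
\end{pf}

In the case $t=n$ we have $B_\tau=0$ and $E_{\zeta,n}\le12n^4E_{1,1}$. Lemmas \ref{lem:rotation} and \ref{lem:tube} then give $|b(\bu,q)|\le Cn^2\|\bu\|_A\|q\|_\Lambda$, that is,
\begin{equation}
\label{eq:crude}
\widehat A\le Cn^4A,\qquad S\le Cn^4\Lambda .
\end{equation}

\section{Preliminary results}
\label{sec:prelim}

For a positive semi-definite matrix $H$ and a set $\Gamma$ of indices, the Schur complement is defined by
\[
\langle g,\Sc(H,\Gamma)g\rangle=\min\{\langle z,Hz\rangle:\ R_\Gamma z=g\},
\]
where $R_\Gamma$ is the restriction to $\Gamma$. Schur complements preserve inequalities and can be taken in stages. They commute with adding a positive semi-definite matrix supported on $\Gamma$, and with changes of variables that do not mix $\Gamma$ with its complement. If $H$ is positive definite, then
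\begin{equation}
\label{eq:schurinv}
\Sc(H,\Gamma)^{-1}=R_\Gamma H^{-1}R_\Gamma^T .
\end{equation}

Operations are counted in the real RAM model. A construction succeeds {\em with high probability} if it fails with probability at most $N^{-\kappa}$. The constant $\kappa\ge1$ is fixed in the proof of Theorem \ref{thm:cond}. It affects the operation counts, but none of the constants in the spectral equivalences.

We use two published results for the Laplacian ${\cal L}$ of a connected graph with $k$ vertices, $e$ edges, and arbitrary positive weights. By \cite[Theorem 2.2]{DKPRS}, given a set $\Gamma$ of vertices and $0<\delta<1$, one can compute in $O(e\log^C(2k/\delta))$ operations a Laplacian with $O(|\Gamma|\log(k/\delta))$ nonzero entries that lies between $\frac12\Sc({\cal L},\Gamma)$ and $2\,\Sc({\cal L},\Gamma)$, with probability at least $1-\delta$. By \cite[Theorem 3.1]{KS}, given $r>1$, one can compute in $O(r^2e\log^3k)$ expected operations a Cholesky factorization of a matrix that lies between $\frac12{\cal L}$ and $\frac32{\cal L}$, with probability at least $1-2k^{-r}$.

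\begin{lemma}
\label{lem:graph}
Let $H$ be a graph matrix whose order and number of nonzero entries are at most $e\le N^C$. Split its indices into $I$ and $\Gamma$, and assume that $H_{II}$ is nonsingular. With high probability, the following can be constructed in $\Ot(e)$ operations:
\begin{enumerate}
\item[(a)] a graph matrix $\widetilde H\approx\Sc(H,\Gamma)$ with $\Ot(|\Gamma|)$ nonzero entries;
\item[(b)] a symmetric operator $P$ with $\frac23H_{II}^{-1}\le P\le2H_{II}^{-1}$;
\item[(c)] a linear operator ${\cal E}$ with $R_\Gamma{\cal E}g=g$ and ${\cal E}^TH{\cal E}\le2\,\Sc(H,\Gamma)$.
\end{enumerate}
Each of $P$, ${\cal E}$, and ${\cal E}^T$ can be applied in $\Ot(e)$ operations.
\end{lemma}

\begin{pf}
For (a), add the ground vertex to $\Gamma$ and apply the first quoted result to each connected component. For (b), note that $H_{II}$ is a graph matrix whose grounded graph is connected, and apply the second result with $r$ of order $\kappa\log N$. A run that exceeds twice its expected cost bound is restarted, at most $O(\kappa\log N)$ times.

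For (c), merge $\Gamma$ and the ground into one root, and compute a spanning tree of maximum weight in the resulting connected graph. Let $\pi(k)$ be the original vertex, in $\Gamma$ or the ground, at which the tree path from $k$ reaches the root. Put $({\cal E}_0g)_k=g_{\pi(k)}$. Consider an edge $kl$ with $\pi(k)\ne\pi(l)$. Together with the two tree paths, it forms a cycle in the merged graph, and it has the least weight on this cycle. For any extension $z$ of $g$, the Cauchy-Schwarz inequality along the cycle gives
\[
c_{kl}\,(g_{\pi(k)}-g_{\pi(l)})^2\le e\,\langle z,Hz\rangle .
\]
Summing over the edges gives ${\cal E}_0^TH{\cal E}_0\le e^2\,\Sc(H,\Gamma)$.

Starting from $z={\cal E}_0g$, repeat the step $z_I\leftarrow z_I-\frac12P(Hz)_I$. Each step multiplies the energy distance to the discrete harmonic extension by at most $2/3$. After $C\log N$ steps, the square of this distance is at most $\langle g,\Sc(H,\Gamma)g\rangle$. The result defines ${\cal E}g$, and (c) follows by orthogonality.
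\end{pf}

\begin{lemma}
\label{lem:elim}
In the setting of Lemma \ref{lem:graph}, let $U$ be positive semi-definite and supported on $\Gamma$, and let $H+U$ be positive definite. Then
\[
(H+U)^{-1}\approx R_I^TPR_I+{\cal E}\,\Sc(H+U,\Gamma)^{-1}{\cal E}^T .
\]
\end{lemma}

\begin{pf}
Every vector can be written uniquely as $z=R_I^Tv+{\cal E}g$, where $g=R_\Gamma z$. We have $\|{\cal E}g\|_H^2\le2\|g\|_{\Sc(H,\Gamma)}^2\le2\|z\|_H^2$, and hence $\|v\|_{H_{II}}^2\le6\|z\|_H^2$. Conversely, $\|z\|_H^2\le2\|v\|_{H_{II}}^2+4\|g\|_{\Sc(H,\Gamma)}^2$. Since $\|z\|_U$ depends only on $g$,
\[
\|z\|_{H+U}^2\approx\|v\|_{H_{II}}^2+\|g\|_{\Sc(H+U,\Gamma)}^2 .
\]
Passing to inverses gives the lemma.
\end{pf}

The last lemma of this section will allow us to use the mean of $\zeta_T$ in place of its maximum.

\begin{lemma}
\label{lem:average}
Let $\overline K$ be positive definite of order $d$. Let $K_1,\ldots,K_m$ be independent random symmetric matrices with $K_l\ge\overline K$ and $\Ex K_l\le\phi\overline K$. Then, with probability at least $1-d\exp(-m/(8\phi))$,
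\[
\frac1{2\phi}\,\overline K^{-1}\le\frac1m\sum_{l=1}^mK_l^{-1}\le\overline K^{-1}.
\]
\end{lemma}

\begin{pf}
Let $X_l=\overline K^{1/2}K_l^{-1}\overline K^{1/2}$. Its eigenvalues lie in $(0,1]$, which gives the upper bound. Since $x\ge2/\phi-1/(\phi^2x)$ for all $x>0$, and $\lambda_{\max}(\Ex X_l^{-1})\le\phi$, we have $\lambda_{\min}(\Ex X_l)\ge1/\phi$. Put $\lambda_0=\lambda_{\min}(\sum_l\Ex X_l)\ge m/\phi$. For independent symmetric matrices with eigenvalues in $[0,1]$, the matrix Chernoff inequality \cite[Theorem 1.1]{Tro} shows that $\lambda_{\min}(\sum_lX_l)\le\lambda_0/2$ has probability at most $d\exp(-\lambda_0/8)$.
\end{pf}

\section{Interface operators and preconditioners}
\label{sec:prec}

Let $j_0=\lceil\log_{3/2}\log_2n\rceil$ and $J=2j_0+1$, so that $J\le C\log\log N$. The parameters of the levels are
\begin{equation}
\label{eq:levels}
\begin{array}{lll}
t_j=(\sqrt n\,)^{1-(2/3)^j},&s_j=t_j^2,&0\le j\le j_0,\\[1ex]
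t_j=(\sqrt n\,)^{1+(2/3)^{J-j}},\quad&s_j=n,\quad&j_0<j\le J .
\end{array}
\end{equation}
Both sequences are nondecreasing, with $t_0=s_0=1$, $t_J=s_J=n$, and $t_j\le s_j$. We put
\[
k_j=\frac{s_{j+1}t_{j+1}}{s_jt_j}\ge1 .
\]
The levels are chosen so that
\begin{equation}
\label{eq:balance}
\frac{s_{j+1}t_{j+1}}{t_j^2}\le3\sqrt n,\qquad0\le j<J .
\end{equation}
Indeed, the left side equals $\sqrt n$ for $j<j_0$, and it equals $(\sqrt n\,)^{1-(2/3)^{J-j}/2}$ for $j>j_0$. For $j=j_0$, use $t_{j_0}\ge\sqrt{n/2}$ and $t_{j_0+1}\le\sqrt{2n}$.

We now build a rooted tree of depth $J$, in which each vertex of depth less than $J$ has $m=\lceil C_0\kappa\log^2N\rceil$ children. Here $C_0$ is a sufficiently large constant. Each vertex $\mu$ of depth $j$ carries a weight $w_\mu\ge t_j^2$ and the matrix
\[
K_\mu=K_{w_\mu,s_j}.
\]
At the root $o$ we take $w_o=1$, regard all elements as cut, let $G_o$ be the identity, and put $B_o=B$. For each child $\mu'$ of a vertex $\mu$ of depth $j$, we draw shifts independently by Lemma \ref{lem:shift}, with the parameters $s_{j+1}$ and $t_{j+1}$. They determine the marked elements of $\mu'$, the map $G_{\mu'}$ of \eqref{eq:G}, and the matrix $B_{\mu'}$ and weight $\zeta_{\mu'}$ of \eqref{eq:btau}. We set
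\[
w_{\mu'}=w_\mu+\zeta_{\mu'} .
\]

The {\em interface} $\Gamma_\mu$ consists of all unknowns at the nodes of elements marked at $\mu$ or at a descendant of $\mu$. Thus $\Gamma_{\mu'}\subset\Gamma_\mu$ for a child $\mu'$. The interface of the root contains all unknowns, and that of a leaf is empty. At depth $j$, Lemma \ref{lem:shift} gives
\begin{equation}
\label{eq:size}
|\Gamma_\mu|\le Cm^JN/t_j^2 .
\end{equation}
The maps $G_\mu$ act node by node, and we keep the same symbols for their restrictions to an interface.

\begin{lemma}
\label{lem:interface}
Let $\mu$ have depth $j$, and let $\Gamma$ be the interface of $\mu$ or of its parent. With high probability, one can construct in $\Ot(N)$ operations an operator
\begin{equation}
\label{eq:Sigma}
\Sigma_\mu(\Gamma)=G_\mu^T\widetilde H_\mu(\Gamma)G_\mu+U_\mu\approx\Sc(K_\mu,\Gamma).
\end{equation}
Here $\widetilde H_\mu(\Gamma)$ is a graph matrix with $\Ot(|\Gamma|)$ nonzero entries. The operator $U_\mu$ is positive semi-definite, is supported on $\Gamma_\mu$, and can be applied in $\Ot(N/t_j^2)$ operations.
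\end{lemma}

\begin{pf}
Write $E=E_{w_\mu,s_j}$. For $\mu\ne o$ we have $w_\mu\ge\zeta_\mu$ and $s_j\ge t_j$. Lemma \ref{lem:tube} and \eqref{eq:Lambda} then give $\|(B-B_\mu)\bu\|_{\Lambda^{-1}}^2\le CE(\bu,\omega)$. This is trivially true at the root. By the triangle inequality in both directions,
\[
K_\mu(\bu,\omega)\approx E(\bu,\omega)+\|B_\mu\bu\|_{\Lambda^{-1}}^2 .
\]

Let $\Pi$ be the set of pressure unknowns of the marked elements. The vector $B_\mu\bu$ is supported on $\Pi$, so by \eqref{eq:schurinv} the last term involves only $\Sc(\Lambda,\Pi)^{-1}$. Apply Lemma \ref{lem:graph}(a) to $\Lambda$, and then Lemma \ref{lem:graph}(b), with $\Gamma=\emptyset$, to the result. This gives an operator $P_\Pi\approx\Sc(\Lambda,\Pi)^{-1}$ that is applied in $\Ot(|\Pi|)$ operations. Let $U_\mu$ be the sum of the form $\|R_\Pi B_\mu\bu\|_{P_\Pi}^2$ and of the terms of $E$ that belong to cut elements.

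By Lemma \ref{lem:box}, the other terms of $E$ are equivalent to $G_\mu^TH_\mu G_\mu$, where $H_\mu$ is a graph matrix with $O(N)$ nonzero entries. Nodes on $\partial\Omega_D$, where $\widetilde\bu$ and $\omega$ vanish, act as the ground. Thus
\[
K_\mu\approx G_\mu^TH_\mu G_\mu+U_\mu .
\]
Since $K_\mu$ is positive definite and $U_\mu$ is supported on $\Gamma$, the block of $H_\mu$ outside $\Gamma$ is nonsingular. Take Schur complements, and replace $\Sc(H_\mu,\Gamma)$ by the matrix of Lemma \ref{lem:graph}(a).
\end{pf}

Each operator \eqref{eq:Sigma} is computed directly from the fine mesh, so its equivalence constants do not depend on the depth. We write $\Sigma_\mu=\Sigma_\mu(\Gamma_\mu)$.

We define approximate inverses $Y_\mu$ of $\Sigma_\mu$, starting from the leaves. If $\Gamma_\mu$ is empty, there is nothing to define. Otherwise, for each child $\mu'$, let $P$ and ${\cal E}$ be the operators of Lemma \ref{lem:graph} for the matrix $\widetilde H_{\mu'}(\Gamma_\mu)$, with $I=\Gamma_\mu\setminus\Gamma_{\mu'}$. Its block on $I$ is nonsingular, because $\Sigma_{\mu'}(\Gamma_\mu)$ is positive definite. Set
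\begin{equation}
\label{eq:M}
\widehat Y_{\mu'}=G_{\mu'}^{-1}\left(R_I^TPR_I+{\cal E}\,G_{\mu'}Y_{\mu'}G_{\mu'}^T\,{\cal E}^T\right)G_{\mu'}^{-T},\qquad
M_\mu^{-1}=\frac1m\sum_{\mu'}\widehat Y_{\mu'} .
\end{equation}
The term with $Y_{\mu'}$ is absent if $\Gamma_{\mu'}$ is empty.

For $\mu$ of depth $j$, let $\psi_j$ be the scaled Chebyshev polynomial of least degree such that $\psi_j(0)=1$ and $|\psi_j|\le1/2$ on the interval
\begin{equation}
\label{eq:interval}
\left[\frac{c_1}{k_j^2\log N},\ C_1\right],
\end{equation}
where $c_1$ and $C_1$ are the constants of Theorem \ref{thm:cond}. Its degree is at most $Ck_j(\log N)^{1/2}$. Define the symmetric operator
\begin{equation}
\label{eq:Y}
Y_\mu=\Sigma_\mu^{-1}-\psi_j(M_\mu^{-1}\Sigma_\mu)\,\Sigma_\mu^{-1}.
\end{equation}
It is applied by $\deg\psi_j$ steps of the Chebyshev iteration. Each step uses one product with $\Sigma_\mu$ and one with $M_\mu^{-1}$.

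Finally, let $R_\bu(\bu,\omega)=\bu$, and let $P_\Lambda\approx\Lambda^{-1}$ be given by Lemma \ref{lem:graph}(b). The preconditioner for \eqref{eq:system} is
\begin{equation}
\label{eq:prec}
{\cal M}^{-1}=\begin{bmatrix}R_\bu Y_oR_\bu^T&\\&P_\Lambda\end{bmatrix}.
\end{equation}

\section{Condition number bounds and operation count}
\label{sec:bounds}

\begin{theorem}
\label{thm:cond}
Let the discretization be as in Section \ref{sec:fem}, and let Assumptions \ref{as:infsup} and \ref{as:chain} hold. There are constants $c_1$, $C_1$, and $\kappa$ such that, with probability at least $1-1/N$, all the constructions of Section \ref{sec:prec} succeed and the following statements hold. For every vertex $\mu$ of depth $j$ with nonempty interface, the eigenvalues of $M_\mu^{-1}\Sigma_\mu$ lie in the interval \eqref{eq:interval}. The operator ${\cal M}^{-1}$ is symmetric positive definite, and all eigenvalues $\lambda$ of ${\cal M}^{-1}{\cal K}$ satisfy $c\le|\lambda|\le C$.
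\end{theorem}

\begin{pf}
{\it Comparison of two levels:} Let $\mu$ have depth $j<J$, and condition on $w_\mu$. Put $\overline w=w_\mu+t_{j+1}^2$ and $\overline K=K_{\overline w,s_{j+1}}$. Since $w_\mu\ge t_j^2$, we have $w_\mu\le\overline w\le2(t_{j+1}/t_j)^2w_\mu$. By \eqref{eq:E} and \eqref{eq:K},
\[
K_\mu\le\overline K\le2k_j^2K_\mu .
\]
The matrices of the children are independent and depend affinely on their weights. By \eqref{eq:zeta}, they satisfy $K_{\mu'}\ge\overline K$ and $\Ex K_{\mu'}\le C(\log N)\overline K$. If $C_0$ is large enough, Lemma \ref{lem:average} shows that, with high probability,
\begin{equation}
\label{eq:twolevel}
\frac c{k_j^2\log N}\,K_\mu^{-1}\le\frac1m\sum_{\mu'}K_{\mu'}^{-1}\le K_\mu^{-1}.
\end{equation}

{\it Probability of success:} A bounded number of events, each of high probability, is needed for each vertex. They include finding the shifts within $O(\kappa\log N)$ trials. Since $J\le C\log\log N$, the total number of events is at most $Cm^J\le N^{C(1+\log\kappa)}$, with $C$ independent of $\kappa$. We fix $\kappa$ so that $\kappa\ge1+C(1+\log\kappa)$. All events then hold together with probability at least $1-1/N$, and we assume that they do.

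{\it Induction from the leaves:} We prove, along with the eigenvalue bound, that
\begin{equation}
\label{eq:induction}
\tfrac12\Sigma_\mu^{-1}\le Y_\mu\le\tfrac32\Sigma_\mu^{-1}.
\end{equation}
This is vacuous for an empty interface. Suppose that it holds for the children of $\mu$. For each child, Lemma \ref{lem:interface} gives
\[
Y_{\mu'}^{-1}\approx\Sigma_{\mu'}\approx\Sc(K_{\mu'},\Gamma_{\mu'})\approx\Sc\left(\Sigma_{\mu'}(\Gamma_\mu),\Gamma_{\mu'}\right).
\]
Apply Lemma \ref{lem:elim} to $\widetilde H_{\mu'}(\Gamma_\mu)+G_{\mu'}^{-T}U_{\mu'}G_{\mu'}^{-1}$, and transform back with $G_{\mu'}$. By \eqref{eq:M}, \eqref{eq:Sigma}, and \eqref{eq:schurinv},
\[
\widehat Y_{\mu'}\approx\Sigma_{\mu'}(\Gamma_\mu)^{-1}\approx R_{\Gamma_\mu}K_{\mu'}^{-1}R_{\Gamma_\mu}^T .
\]
Likewise, $\Sigma_\mu^{-1}\approx R_{\Gamma_\mu}K_\mu^{-1}R_{\Gamma_\mu}^T$. Restricting \eqref{eq:twolevel} to $\Gamma_\mu$ therefore gives
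\[
\frac{c_1}{k_j^2\log N}\,\Sigma_\mu^{-1}\le M_\mu^{-1}\le C_1\Sigma_\mu^{-1}.
\]
The operators $Y_{\mu'}$ have entered only through the factors $1/2$ and $3/2$ in \eqref{eq:induction}. Hence $c_1$ and $C_1$ can be fixed in advance, the same for all vertices. It follows that $|\psi_j|\le1/2$ on the spectrum of $M_\mu^{-1}\Sigma_\mu$, and \eqref{eq:Y} gives \eqref{eq:induction} for $\mu$.

{\it The root:} We have $Y_o\approx K_{1,1}^{-1}$. By \eqref{eq:schurinv} and Lemma \ref{lem:rotation}, $R_\bu Y_oR_\bu^T\approx\widehat A^{-1}$. Thus ${\cal M}\approx{\cal D}$, and Lemma \ref{lem:outer} completes the proof.
\end{pf}

The main result is stated in the original units of length.

\begin{theorem}
\label{thm:cost}
Let the discretization be as in Section \ref{sec:fem}, and let Assumptions \ref{as:infsup} and \ref{as:chain} hold. With probability at least $1-1/N$, the following is true for every right-hand side of \eqref{eq:system} and every $0<\epsilon<1$. The MINRES method, with the preconditioner \eqref{eq:prec} and zero initial guess, produces an approximation $(\bu_\epsilon,p_\epsilon)$ with
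\[
\|(\bu-\bu_\epsilon,\,p-p_\epsilon)\|_*\le\epsilon\,\|(\bu,p)\|_*
\]
in at most
\[
N\left(\frac{\diam\,\Omega}h\right)^{1/2}(\log N)^{C\log\log N}\,\log\frac2\epsilon
\]
exact arithmetic operations, including the construction of the preconditioner. The constant $C$ depends only on $c_0$, the polynomial degrees, $\beta_0$, $k_0$, and $\theta$. In particular, the cost is $N^{7/6+o(1)}\log(2/\epsilon)$ when $\diam\,\Omega/h=O(N^{1/3})$.
\end{theorem}

\begin{pf}
We work on the event of Theorem \ref{thm:cond}. Let $\Theta$ denote any quantity bounded by $(\log N)^{C\log\log N}$. Both $m^J$ and $(C\log N)^J$ are of this form.

{\it Setup:} The tree has at most $\Theta$ vertices. By Lemmas \ref{lem:shift}, \ref{lem:graph}, and \ref{lem:interface}, each requires $\Ot(N)$ operations.

{\it One application of the preconditioner:} Consider one Chebyshev step at a vertex $\mu$ of depth $j$ with nonempty interface. It applies $Y_{\mu'}$ once for each child with nonempty interface. All its other work involves $U_\mu$ and graph matrices with $\Ot(|\Gamma_\mu|)$ nonzero entries. By \eqref{eq:size}, this work is at most $\Theta N/t_j^2$. During one application of $Y_o$, the total number of steps at depth $j$ is at most
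\[
m^j\prod_{i=0}^jCk_i(\log N)^{1/2}\le\Theta\,s_{j+1}t_{j+1}.
\]
By \eqref{eq:balance}, one application of ${\cal M}^{-1}$ therefore costs at most
\[
\Theta N\sum_{j=0}^{J-1}\frac{s_{j+1}t_{j+1}}{t_j^2}\le\Theta N\sqrt n .
\]

{\it The outer iteration:} By Theorem \ref{thm:cond}, MINRES reduces the ${\cal M}^{-1}$-norm of the residual at a fixed geometric rate. By Lemma \ref{lem:outer}, this norm is equivalent to the ${\cal D}$-norm of the error. From \eqref{eq:crude} and $cZ\le\Lambda\le C(S+Z)$, each of the norms $\|\cdot\|_{\cal D}$ and $\|\cdot\|_*$ is at most $Cn^2$ times the other. Hence $C\log(n/\epsilon)$ iterations suffice, and the factor $\log n$ is absorbed in $\Theta$.
\end{pf}

\begin{remark}
{\rm Up to the factor $\Theta$, a level with parameters $s$ and $t$ is visited $st$ times. Its interface has $N/s$ unknowns from the boxes and $N/t^2$ from the tubes, and the first contribution disappears at $s=n$. Along the levels \eqref{eq:levels}, the product is largest near $s=n$ and $t=\sqrt n$, which gives the factor $\sqrt n$ in Theorem \ref{thm:cost}. We do not know whether this factor can be removed, or whether a similar bound holds on strongly graded meshes.}
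\end{remark}

\end{document}
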